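\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{\textbf{On a direct proof that Volterra distances\\
are robust to deformations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Leeb's theorem bounding the Volterra distance
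between the tomographic projections of a function and of its deformation.
The original proof uses duality, three separate estimates on test functions,
and Riesz--Thorin interpolation. We instead estimate the mass that crosses a
hyperplane. One use of H\"older's inequality and one exchange of integrals
give both halves of the theorem, for signed functions and all exponents,
with the original constants. The sharper bounds for rotations and for
increasing deformations follow in a few lines each.
\end{abstract}

\section{Introduction}

A metric for comparing signals or images should assign a small distance to
inputs that differ by a small displacement of mass. Wasserstein distances
do so almost by definition, but they require non-negative inputs. Leeb
\cite{leeb} established the same kind of robustness for the Volterra
distance $\|f-g\|_{V^p}$, the $L^p$ distance between the indefinite integrals
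of $f$ and $g$, which makes sense for functions of any sign.

His main result, Theorem 4.1 of \cite{leeb}, concerns a function $F$ on
$\R^d$ and its push-forward $F_\Phi$ by a diffeomorphism that moves no point
farther than $\epsilon$. If the domain and range of the diffeomorphism
together have diameter $r$, then for every $1\le p\le\infty$ the projections
onto any direction $\bu$ satisfy
\begin{align}
\label{eq:leeb}
\|\calP_\bu F-\calP_\bu F_\Phi\|_{V^p}
\le \min\Big\{
\epsilon\,(2r^{d-1})^{1-1/p}\min\{\|F\|_{L^p},\|F_\Phi\|_{L^p}\},\ \
\epsilon^{1/p}\|F\|_{L^1}\Big\}.
\end{align}
Theorems 4.2 and 4.3 of \cite{leeb} improve the constants for planar rotations
and for increasing deformations of an interval.

The proof in \cite{leeb} starts from a dual formula for the Volterra norm, as
a supremum over absolutely continuous test functions. The first bound in
\eqref{eq:leeb} is proved separately for $p=1$ and $p=\infty$, and extended to
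other $p$ by the Riesz--Thorin theorem. The second bound takes a third
estimate. For rotations, the area of a region cut from the disc by two chords
is computed with Green's theorem and then maximized by differentiation.
An earlier version of the paper \cite{leeb-early} treats increasing
deformations and small rotations by combining the dual formula with Schur's
test \cite[Theorem 6.18]{folland}. The sequel \cite{leeb-cramer} refines
\eqref{eq:leeb} using mixed norms. By its own description of its method, on
which we rely here, it too is built on the dual formula.

Our proof uses neither test functions nor an interpolation theorem. The
indefinite integral of a projection is the mass in a half-space, and a
deformation changes that mass only through the points which cross the
boundary. These points lie in a thin slab, and each point crosses only the
boundaries whose offsets lie in an interval of length $\epsilon$. The two
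facts yield a single bound in terms of $\|F\|_{L^s}$, for any $1\le s\le p$,
and the two halves of \eqref{eq:leeb} are the cases $s=p$ and $s=1$. For
rotations, the area calculation is replaced by the observation that an arc of
a circle has two endpoints.

The ingredients have precedents. The set of crossing points, and the bounds on
its volume, appear in \cite{leeb}, where they are used to estimate test
functions. Writing a displacement as the length of the set of thresholds
crossed is the classical device behind the formula for the $1$-Wasserstein
distance on the line \cite{vallender}. H\"older's inequality followed by
Tonelli's theorem is the usual proof of Schur's test, and our estimate with two
exponents is an easy case of Young's inequality for integral operators
\cite[Section 0.3]{sogge}. For a different metric, defined by Gaussian filters,
Leeb \cite[Proposition 4.4]{leeb-scale} also works directly with the filtered
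difference, to which he applies Schur's test. The contribution of this paper
is the shorter route to the results of \cite{leeb}. None of the results just
cited is used in our proofs.

There are four further sections:
\begin{enumerate}
\item Section \ref{sec:prelim} fixes the notation.
\item Section \ref{sec:results} states the robustness bounds. The main one is
Theorem \ref{thm:main}, which contains \eqref{eq:leeb}.
\item Section \ref{sec:proofs} proves them. The whole proof of
Theorem \ref{thm:main} is in Sections \ref{proof:general} and \ref{proof:main}.
\item Section \ref{sec:conclusion} comments on the scope of the argument.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

We write $|E|$ for the Lebesgue measure of a set $E$, and $E\triangle E'$ for
a symmetric difference. Functions in $L^s(A)$, where $A\subset\R^d$, are
extended by zero outside $A$. As usual, $1/\infty=0$.

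\subsection{Volterra norms}

For $f$ in $L^1([a,b])$ and $1\le p\le\infty$, set
\begin{align}
(\V f)(t)=\int_{-\infty}^t f(x)\,dx,
\qquad
\|f\|_{V^p}=\|\V f\|_{L^p([a,b])}.
\end{align}
We only take Volterra norms of functions with integral zero. For these,
$\V f$ vanishes outside $[a,b]$, so the norm equals $\|\V f\|_{L^p(\R)}$ and
does not depend on the interval.

\subsection{Tomographic projections}

The projection of an integrable function $F$ of bounded support onto a unit
vector $\bu\in\Sph^{d-1}$ is
$(\calP_\bu F)(t)=\int_{\bu^\perp}F(t\bu+\y)\,d\y$. When $d=1$, this means
$F(t\bu)$. By Fubini's theorem,
\begin{align}
\label{eq:halfspace}
(\V\calP_\bu F)(t)=\int_{\{\x\,:\,\la\x,\bu\ra\le t\}}F(\x)\,d\x.
\end{align}

\subsection{Deformations}

Let $A,B\subset\R^d$ be non-empty, bounded and open. An
\emph{$\epsilon$-deformation} is a $C^1$ diffeomorphism $\Phi:B\to A$ with
$|\Phi(\y)-\y|\le\epsilon$ on $B$. Its inverse, always denoted by $\Psi$, is
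also an $\epsilon$-deformation. For $F$ in $L^1(A)$, let
$F_\Phi=(F\circ\Phi)\,|\det\nabla\Phi|$ on $B$. The chain rule gives
$(F_\Phi)_\Psi=F$. A change of variables shows that $F_\Phi$ is in $L^1(B)$
and that
\begin{align}
\label{eq:push}
\int_S F_\Phi(\y)\,d\y=\int_{\{\x\in A\,:\,\Psi(\x)\in S\}}F(\x)\,d\x
\end{align}
for every Borel set $S\subset\R^d$.

\section{Robustness of the Volterra distances}
\label{sec:results}

From now on, $p$ and $s$ are any exponents with $1\le s\le p\le\infty$.

\begin{thm}
\label{thm:main}
Let $\Phi:B\to A$ be an $\epsilon$-deformation, and let $r=\diam(A\cup B)$.
For every $F$ in $L^s(A)$ and every $\bu\in\Sph^{d-1}$,
\begin{align}
\label{eq:main}
\|\calP_\bu F-\calP_\bu F_\Phi\|_{V^p}
\le\epsilon^{1/p}\,(2r^{d-1}\epsilon)^{1-1/s}\,
\min\{\|F\|_{L^s},\|F_\Phi\|_{L^s}\}.
\end{align}
\end{thm}

Since $A$ is bounded, a function in $L^p(A)$ is also in $L^1(A)$. We may
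therefore take both $s=p$ and $s=1$, which gives \eqref{eq:leeb}.

\subsection{Rotating the projection direction}

Let $\BB_R\subset\R^d$ be the ball of radius $R$ about the origin.

\begin{thm}
\label{thm:rotation}
Let $d\ge2$, and let $\bu,\bv\in\Sph^{d-1}$ make an angle $\delta\in[0,\pi]$.
For every $F$ in $L^s(\BB_R)$,
\begin{align}
\label{eq:rotation}
\|\calP_\bu F-\calP_\bv F\|_{V^p}
\le\big(2R\sin(\delta/2)\big)^{1/p}
\Big(\frac{\delta}{\pi}|\BB_R|\Big)^{1-1/s}\|F\|_{L^s}.
\end{align}
\end{thm}

In the plane $|\BB_R|=\pi R^2$, so the choices $s=p$ and $s=1$ bound the
distance by
\begin{align}
(2\sin(\delta/2))^{1/p}
\min\big\{\delta^{1-1/p}R^{2-1/p}\|F\|_{L^p},\ R^{1/p}\|F\|_{L^1}\big\}.
\end{align}
This is Theorem 4.2 of \cite{leeb}.

\subsection{Increasing deformations}

\begin{thm}
\label{thm:monotone}
Let $\Phi:J\to I$ be an increasing $\epsilon$-deformation between intervals.
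For every $f$ in $L^s(I)$,
\begin{align}
\label{eq:monotone}
\|f-f_\Phi\|_{V^p}
\le\epsilon^{1+1/p-1/s}\min\{\|f\|_{L^s},\|f_\Phi\|_{L^s}\}.
\end{align}
\end{thm}

It makes no difference whether the intervals include their endpoints. The
cases $s=p$ and $s=1$ form Theorem 4.3 of \cite{leeb}.

\begin{rmk}
The power of $\epsilon$ in \eqref{eq:monotone} is optimal for all $s$ and $p$.
If $f$ is the indicator of $(0,\epsilon)$ and $\Phi(x)=x-\epsilon$, then the
graph of $\V(f-f_\Phi)$ is a triangle of height $\epsilon$ over
$[0,2\epsilon]$. Both sides of \eqref{eq:monotone} are then constant multiples
of $\epsilon^{1+1/p}$.
\end{rmk}

\subsection{Sliced distances and mixed norms}

For a probability measure $\eta$ on $\Sph^{d-1}$, the sliced distance
$\SV_{p,\eta}(F,G)$ is the $L^p(\eta)$ norm of the function
$\bu\mapsto\|\calP_\bu F-\calP_\bu G\|_{V^p}$. The next statement contains
Theorems 4.4 and 4.5 of \cite{leeb}.

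\begin{cor}
\label{cor:sliced}
In the setting of Theorem \ref{thm:main}, $\SV_{p,\eta}(F,F_\Phi)$ is at most
the right side of \eqref{eq:main}. If $d=2$, $F$ is in $L^s(\BB_R)$, and $Q$ is
a rotation about the origin through an angle $\delta\in[0,\pi]$ in either
direction, then $\SV_{p,\eta}(F,F\circ Q)$ is at most the right side of
\eqref{eq:rotation}.
\end{cor}

The same method also gives the later refinement of \eqref{eq:leeb} in
\cite{leeb-cramer}.

\begin{prop}
\label{prop:mixed}
Let $\Phi:B\to A$ be an $\epsilon$-deformation, let $\bu\in\Sph^{d-1}$, and put
$\epsilon_\bu=\sup_{\x\in A}|\la\x-\Psi(\x),\bu\ra|$. If $F$ is in $L^1(A)$
and $\calP_\bu|F|$ is in $L^s$, then
\begin{align}
\|\calP_\bu F-\calP_\bu F_\Phi\|_{V^p}
\le\epsilon_\bu^{1/p}\,(2\epsilon_\bu)^{1-1/s}\,
\big\|\calP_\bu|F|\big\|_{L^s}.
\end{align}
\end{prop}

The three inequalities in Theorem 3.1 of \cite{leeb-cramer} follow on taking
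$L^p(\eta)$ norms in $\bu$. For the first two, take $s=p$ and bound either
$\epsilon_\bu$ or $\|\calP_\bu|F|\|_{L^p}$ by its supremum over $\bu$. For the
third, take $s=1$.

\section{Proofs from Section \ref{sec:results}}
\label{sec:proofs}

Each result compares two ways of placing the same mass on the line, in which
the mass at $\x$ is sent to $\alpha(\x)$ or to $\beta(\x)$. We prove one
estimate for this situation. The measure $\mu$ below will be Lebesgue measure
everywhere except in Section \ref{proof:sliced}.

\begin{thm}
\label{thm:general}
Let $(A,\mu)$ be a finite measure space, and let $\alpha,\beta:A\to\R$ be
measurable, with $|\alpha-\beta|\le\epsilon$. Suppose the crossing sets
\begin{align}
E_t=\{\alpha\le t\}\,\triangle\,\{\beta\le t\}
=\{\min(\alpha,\beta)\le t<\max(\alpha,\beta)\}
\end{align}
satisfy $\mu(E_t)\le M$ for all $t\in\R$. For $F$ in $L^s(\mu)$, let
\begin{align}
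D(t)=\int_{\{\alpha\le t\}}F\,d\mu-\int_{\{\beta\le t\}}F\,d\mu.
\end{align}
Then $\|D\|_{L^p(\R)}\le\epsilon^{1/p}\,M^{1-1/s}\,\|F\|_{L^s(\mu)}$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:general}}
\label{proof:general}

By scaling, assume $\|F\|_{L^s(\mu)}=1$. Let
$m(t)=\|F\mathbf{1}_{E_t}\|_{L^s(\mu)}$, so that $m(t)\le1$. The two integrals
defining $D(t)$ cancel outside $E_t$, and H\"older's inequality gives
\begin{align}
|D(t)|\le\int_{E_t}|F|\,d\mu\le M^{1-1/s}\,m(t).
\end{align}
This settles the case $p=\infty$. If $p<\infty$, then $m^p\le m^s$. A point
$\x$ belongs to $E_t$ exactly when $t$ lies in an interval of length
$|\alpha(\x)-\beta(\x)|$, so by Tonelli's theorem
\begin{align}
\int_\R m(t)^p\,dt
\le\int_\R\int_{E_t}|F|^s\,d\mu\,dt
=\int_A|\alpha-\beta|\,|F|^s\,d\mu
\le\epsilon.
\end{align}
Hence $\|D\|_{L^p}\le M^{1-1/s}\epsilon^{1/p}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
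\label{proof:main}

On $A$, take $\alpha(\x)=\la\x,\bu\ra$ and $\beta(\x)=\la\Psi(\x),\bu\ra$.
Then $|\alpha-\beta|\le\epsilon$, and $D=\V(\calP_\bu F-\calP_\bu F_\Phi)$ by
\eqref{eq:halfspace} and \eqref{eq:push}.

Use orthonormal coordinates whose first axis is $\bu$. On $E_t$, the first
coordinate is within $\epsilon$ of $t$. Each other coordinate stays in an
interval of length $r$, because $\diam(A)\le r$. Thus $E_t$ lies in a box of
volume $M=2\epsilon r^{d-1}$, and Theorem \ref{thm:general} gives
\eqref{eq:main} with the factor $\|F\|_{L^s}$. If $\|F_\Phi\|_{L^s}$ is
smaller, apply this bound to $F_\Phi$ and $\Psi$, using $(F_\Phi)_\Psi=F$. \qed

\begin{rmk}
The auxiliary Theorem 7.1 of \cite{leeb} follows as well. It bounds the same
distance by
$\epsilon^{1/p}\min\{C^{1-1/p}\|F\|_{L^p},\|F\|_{L^1}\}$, where $C$ is the
largest volume of the sets
$\{\min(\alpha,\beta)\le t\le\max(\alpha,\beta)\}$. (The proof there places
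the origin so that only $|t|\le r/2$ need be considered.) These sets contain
$E_t$, so we may take $M=C$, with $s=p$ and $s=1$.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:rotation}}

On $\BB_R$, take $\alpha(\x)=\la\x,\bu\ra$ and $\beta(\x)=\la\x,\bv\ra$. Then
$|\alpha-\beta|\le R|\bu-\bv|=2R\sin(\delta/2)$, and
$D=\V(\calP_\bu F-\calP_\bv F)$ by \eqref{eq:halfspace}.

Choose cylindrical coordinates $\x=(\rho\cos\theta,\rho\sin\theta,\z)$, with
$\z$ absent if $d=2$, in which $\alpha=\rho\cos\theta$ and
$\beta=\rho\cos(\theta-\delta)$. On a circle of fixed $\rho$ and $\z$, the set
$\{\alpha\le t\}$ is an arc, possibly empty or the whole circle, and
$\{\beta\le t\}$ is that arc turned through $\delta$. If the point at angle
$\theta$ lies in exactly one of them, then $[\theta-\delta,\theta]$ contains an
endpoint of the first arc. There are at most two endpoints, so these angles
have measure at most $2\delta$. Thus $E_t$ occupies at most a fraction
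$\delta/\pi$ of each circle, and therefore of $\BB_R$. Apply Theorem
\ref{thm:general} with $M=\delta|\BB_R|/\pi$. \qed

\subsection{Proof of Theorem \ref{thm:monotone}}

On $I$, take $\alpha(x)=x$ and $\beta(x)=\Psi(x)$, so that $D=\V(f-f_\Phi)$ by
\eqref{eq:push}. Both functions increase, so $\{\alpha\le t\}$ and
$\{\beta\le t\}$ are initial segments of $I$, and one contains the other.
Consequently $E_t$ lies entirely on one side of $t$. It also lies within
$\epsilon$ of $t$, so Theorem \ref{thm:general} applies with $M=\epsilon$.
Exchanging $f$ and $f_\Phi$ as in Section \ref{proof:main} gives the
minimum. \qed

\subsection{Proofs of Corollary \ref{cor:sliced} and Proposition \ref{prop:mixed}}
\label{proof:sliced}

The right sides of \eqref{eq:main} and \eqref{eq:rotation} do not depend on
$\bu$, so they also bound the $L^p(\eta)$ norms of the left sides. For the
second claim of the corollary, note that $\calP_\bu(F\circ Q)=\calP_{Q\bu}F$
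and that $\bu$ and $Q\bu$ make an angle $\delta$.

For the proposition, let $h=\calP_\bu|F|$, and take $\alpha$ and $\beta$ as in
Section \ref{proof:main}. By Tonelli's theorem, $F=0$ almost everywhere outside
the set $A'=\{\x\in A:0<h(\alpha(\x))<\infty\}$. On $A'$, put
\begin{align}
d\mu=\frac{|F|}{h\circ\alpha}\,d\x,
\qquad
G=\sign(F)\cdot(h\circ\alpha).
\end{align}
Then $G\,d\mu=F\,d\x$. Integrating over hyperplanes orthogonal to $\bu$ shows
that $\alpha$ carries $\mu$ to Lebesgue measure on the bounded set
$\{0<h<\infty\}$. Hence $\mu$ is finite, $\|G\|_{L^s(\mu)}=\|h\|_{L^s}$, and
$\mu(E_t)\le\mu\{|\alpha-t|\le\epsilon_\bu\}\le2\epsilon_\bu$. Apply Theorem
\ref{thm:general} to $G$ on $(A',\mu)$, with $\epsilon_\bu$ in place of
$\epsilon$. \qed

\section{Conclusion}
\label{sec:conclusion}

All the bounds for Volterra distances in Sections 4 and 7 of \cite{leeb} come
from two quantities: how far a point moves along the projection direction, and
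the volume of the points that cross a given hyperplane. Theorem
\ref{thm:general} combines them, and the three geometric settings differ only
in whether the crossing set is contained in a box, in two arcs of each circle,
or in an interval on one side of the threshold.

Smoothness and invertibility of the deformation were used only to write the
push-forward as a function and to exchange $F$ with $F_\Phi$. The bound
\eqref{eq:main} with the factor $\|F\|_{L^s}$ therefore holds for the
push-forward measure under any measurable map that moves points by at most
$\epsilon$. The results of \cite{leeb} on discretization and additive noise are
independent of the deformation bounds, and we have not considered them here.

\end{document}
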